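\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage[letterpaper,hmargin=1in,vmargin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\quad\nobreak$\Box$\medbreak}

\begin{document}

\title{Short Proofs for Multivehicle Routing with Unit-Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Requests with time windows of equal length are to be serviced on an undirected graph by vehicles that may start anywhere and at any time. Frederickson and Wittman showed that if the graph is a tree and one vehicle could service every request, then routes for 6 vehicles that do so can be found in polynomial time. We give a short, self-contained proof. It replaces their profit-maximizing subroutine with one recurrence, taken from their work on a different problem, and lowers the running time from $O(n^4)$ to $O(n^2)$. Under the same assumption that one vehicle suffices, a second short argument, with no dynamic programming, finds routes for 16 vehicles on any undirected graph.
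\end{abstract}

\section{Introduction}

In \cite{FW2}, Frederickson and Wittman studied the Minimum Vehicle $OPT=1$ Problem with unit-time windows. An instance comes with the promise that one vehicle can reach every location during its window, and the task is to reach them all with a small fleet. The problem is unrooted, so there is no depot and no prescribed starting time. Their Theorem~4.1 gives a 6-approximation on trees, and the purpose of this paper is to prove that result more simply.

The argument printed in \cite{FW2} is brief because the routes are supplied by the repairman algorithm of \cite[Section~3]{FW1}. That algorithm nests two dynamic programs. The inner one solves a knapsack problem on the tree for each pair of endpoints and every profit. The outer one records an arrival time for each request and every profit, and it must allow for skipping whole periods. Both are there to decide which requests to give up. Under the promise no request is given up, and we can do without them.

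Most related work on fleet size has no release times. Nagarajan and Ravi \cite{NR} treat the $OPT=1$ problem with a depot and a common deadline, obtaining a 14-approximation. Friggstad and Swamy \cite{FS} obtain a constant factor when each location must be reached within a fixed delay beyond its distance from the depot. Their analysis uses the excess of a path, its length minus the distance between its ends, which Blum et al.\ \cite{Blum} introduced for orienteering. When windows have arbitrary lengths and the endpoints are prescribed, even maximizing the profit of one vehicle admits no constant factor unless $P=NP$ \cite{ZX}.

In Section~\ref{section:blocks}, we define service runs, divide the requests into even and odd blocks, and shift schedules by whole units of time. The division and the shifting are both ideas of \cite{FW2}.

In Section~\ref{section:tree}, we prove the bound of 6 on trees without appeal to any outside result. The algorithm keeps one finishing time per request. Its recurrence is that of TEST-SPEED, a procedure designed in \cite[Section~5]{FW1} for the Speeding Deliveryman Problem. Our contribution here is to see that this recurrence is all the theorem needs. The proof is thus a shorter route through known ingredients, and we have not found a way to reach 6 with no recurrence at all.

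In Section~\ref{section:graph}, we drop both the recurrence and the restriction to trees, at the price of using 16 vehicles. We take the spanning tree walk of \cite[Section~6]{FW1} and deal its requests out to the vehicles by their shifts modulo 8. To our knowledge this assignment is new, as is a constant bound for the unit-window $OPT=1$ problem on general undirected graphs.

In Section~\ref{section:fixed}, we turn to the other problem in \cite{FW2}, maximizing the profit of $k$ vehicles. Given the single vehicle subroutine used there, the standard greedy analysis \cite{HP} matches or improves their bound for every $k$. The earlier sections do not depend on this one.

\section{Service Runs, Blocks, and Shifting}
\label{section:blocks}

We are given a connected, undirected graph with nonnegative edge lengths and a set of \emph{requests}. Request $x$ sits at a node and has the window $[r(x),r(x)+1]$. Let $d(x,y)$ be the distance between the nodes of $x$ and $y$, and let $n$ count nodes and requests together. Vehicles travel at unit speed and may wait, and service takes no time. Running times count arithmetic operations.

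A \emph{schedule} for a set of requests assigns them times $s(x)$ with $d(x,y)\le |s(x)-s(y)|$ for all $x$ and $y$. These are exactly the timetables that one vehicle can keep. A \emph{service run} is a schedule in which every time lies in the window of its request. In the \emph{Minimum Vehicle $OPT=1$ Problem}, we are promised that some service run contains every request. We call this unknown run $t$.

For an integer $j$, the \emph{block} $S_j$ consists of the requests with $j\le r(x)<j+1$. All of their windows lie in the \emph{slot} $[j,j+2)$. We ignore empty blocks. Slots of the same parity are disjoint, so $t$ finishes each even block before it begins the next even block, and likewise for odd blocks. We always treat the two parities separately.

Any schedule $s$ can be split into service runs. Define the \emph{shift} of $x$ and its corrected time by
\begin{equation}
\label{eq:shift}
h(x)=\lfloor s(x)-r(x)\rfloor, \qquad \tau(x)=s(x)-h(x).
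\end{equation}
Then $r(x)\le\tau(x)<r(x)+1$. Requests with the same shift are moved by the same amount, so under $\tau$ they form a service run.

Finally, the \emph{depth-first walk} of a tree from $x$ to $y$ follows the path from $x$ to $y$ and tours each side branch as it passes. It crosses the edges of that path once and all other edges twice.

\section{Six Vehicles on a Tree When One Suffices}
\label{section:tree}

Suppose that the graph is a tree. Let $T_j$ be the smallest subtree containing the requests of $S_j$, and let $w_j$ be its total length. For $x,y\in S_j$, the depth-first walk of $T_j$ from $x$ to $y$ has length $2w_j-d(x,y)$.

For each parity, algorithm TREE-FLEET takes the blocks in increasing order and gives every $y\in S_j$ the finishing time
\begin{equation}
\label{eq:finish}
F(y)=\min_{x,z}\Big(\max\{j,\;F(z)+d(z,x)\}+2w_j-d(x,y)\Big).
\end{equation}
Request $y$ \emph{survives} if $F(y)<j+2$. In (\ref{eq:finish}), $x$ ranges over $S_j$ and $z$ over the survivors of the preceding block of that parity. For the first block there is no $z$, and the maximum is just $j$.

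The formula describes a vehicle that finishes the preceding block at $z$, drives to $x$, waits for time $j$ if it is early, and takes the depth-first walk to $y$. Tracing the minimizers back from any survivor of the last block therefore gives a schedule $s$ that visits every request of this parity during its slot. The algorithm splits $s$ into service runs by (\ref{eq:shift}).

\begin{theorem}
\label{theorem:tree}
On a tree with unit-time windows, if one vehicle can service all requests, then TREE-FLEET finds in $O(n^2)$ time at most 6 service runs that together service all requests.
\end{theorem}

\begin{proof}
Fix a parity and list its requests in order of $t$. Let $x$ and $y$ be the first and last requests of $S_j$ in the list. We show by induction over the blocks that $F(y)\le t(y)$. Since $t(y)<j+2$, it follows that $y$ survives.

We have $j\le t(x)$. If there is a preceding block, then its last request $z$ survives and $F(z)+d(z,x)\le t(z)+d(z,x)\le t(x)$. Every edge of $T_j$ separates two requests of $S_j$, so the vehicle following $t$ crosses it on the way from $x$ to $y$. An edge off the path from $x$ to $y$ is crossed an even number of times, hence at least twice. Therefore
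$$F(y)\;\le\; t(x)+2w_j-d(x,y)\;\le\; t(y).$$

Thus every block has a survivor, and the algorithm finds $s$. Each $v\in S_j$ has $s(v)\in[j,j+2)$ and $r(v)\in[j,j+1)$, so its shift is $-1$, $0$, or $1$. This gives at most three runs for each parity.

All distances and all subtrees $T_j$ can be computed in $O(n^2)$ time. So can all values of $F$, if we find the best $z$ once for each $x$. Tracing back takes one walk, and so $O(n)$ time, per block.
\end{proof}

As in \cite{FW2}, failure is informative, since a block with no survivor proves that one vehicle is not enough. Because $\tau(x)<r(x)+1$, the theorem also holds for half-open windows, and no perturbation of the input is needed.

\section{Sixteen Vehicles on a Graph When One Suffices}
\label{section:graph}

On a general graph we cannot expect to find a shortest walk through a block. We settle for a longer walk, which may fall arbitrarily far behind the windows and so produce many different shifts. However, a walk can fall far behind only by making detours. A vehicle that skips these detours gains enough time to take over a later shift.

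For each parity, algorithm GRAPH-FLEET finds a minimum spanning tree of every block, regarded as a complete graph on its requests with lengths $d$. It joins each block to the next by a shortest edge between them, forming one tree $T$. A walk $W$ passes through the blocks in order, using each joining edge once. Within a block, it takes the depth-first walk from the request where it enters to the request where it leaves. It may start anywhere in the first block and end anywhere in the last.

Let $s(x)$ be the length of $W$ up to its first visit to $x$, and define $h$ and $\tau$ by (\ref{eq:shift}). Each parity has eight vehicles, and request $x$ is serviced at time $\tau(x)$ by vehicle $h(x)\bmod 8$.

\begin{theorem}
\label{theorem:graph}
On any undirected graph with unit-time windows, if one vehicle can service all requests, then GRAPH-FLEET finds in polynomial time at most 16 service runs that together service all requests.
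\end{theorem}

\begin{proof}
The algorithm needs only shortest paths and minimum spanning trees, and every $\tau(x)$ lies in its window. It remains to show that each vehicle can keep its times. Let $x\in S_a$ and $y\in S_b$ have the same vehicle, where $W$ reaches $x$ first, so that $a\le b$. Write
$$D=d(x,y),\qquad \Delta=\tau(y)-\tau(x),\qquad L=b+2-a.$$
We must show that $D\le|\Delta|$.

Restrict $t$ to the blocks of this parity from $S_a$ to $S_b$. The result is a path of length at most $L$, made up of a spanning path of each block and one edge between each two consecutive blocks. Hence the subtree of $T$ on these blocks also has length at most $L$. From $x$ to $y$, walk $W$ stays in this subtree and crosses no edge more than twice. It crosses each edge of the tree path from $x$ to $y$ an odd number of times, and so exactly once. That path has length at least $D$, which gives
$$D\;\le\; s(y)-s(x)\;\le\; 2L-D.$$
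Also $\Delta>L-4$, because $\tau(y)\ge b$ and $\tau(x)<a+2$. Now $h(y)-h(x)=s(y)-s(x)-\Delta$. If $D>|\Delta|$, then
$$0\;<\;D-\Delta\;\le\; h(y)-h(x)\;\le\; 2L-D-\Delta\;<\;2(L-\Delta)\;<\;8,$$
which is impossible because $h(x)\equiv h(y)\pmod 8$.
\end{proof}

The bound $2L-D=D+2(L-D)$ is the familiar fact that doubling a tree off one path at most doubles the excess \cite{Blum}. Cutting a walk according to its shifts resembles the cutting of rooted paths according to their excess in \cite[Lemma~2.2]{FS}. There each piece receives its own vehicle, whereas here the vehicles are reused cyclically.

\section{Maximizing Profit with a Fixed Number of Vehicles}
\label{section:fixed}

We now drop the promise, give each request a nonnegative profit, and ask for $k$ service runs that collect as much as possible, counting each request once. The algorithm of \cite{FW2} makes $k$ passes. Each pass applies a single vehicle approximation to the requests that remain. The following analysis is due to Hochbaum and Pathria \cite{HP}.

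\begin{lemma}
If each pass uses an $\alpha$-approximation for one vehicle, then the $k$ runs collect at least a $1-(1-\frac{1}{\alpha k})^k$ fraction of the optimal profit $p^*$ for $k$ vehicles.
\end{lemma}

\begin{proof}
Let $p_i$ be the profit after $i$ passes. One of the $k$ optimal runs still has uncollected profit at least $(p^*-p_i)/k$, and the next pass gains at least $1/\alpha$ of that amount. Thus $p^*-p_{i+1}\le(1-\frac{1}{\alpha k})(p^*-p_i)$, and $p_0=0$.
\end{proof}

The subroutine in \cite{FW2} has $\alpha=3\gamma$ for unit-time windows, where $\gamma=1$ on trees and $\gamma=2+\epsilon$ on graphs. For $k=2$ the lemma gives their fraction $(12\gamma-1)/(36\gamma^2)$. For general $k$, their fraction $P_\gamma(k)$ equals $Q_k/k$, where
$$Q_0=0,\qquad Q_i=\Big(1-\frac{1}{\alpha i}\Big)Q_{i-1}+\frac{1}{\alpha}.$$
Raising each coefficient $1-\frac{1}{\alpha i}$ to $1-\frac{1}{\alpha k}$ turns $Q_k/k$ into the fraction in the lemma, which is therefore at least $P_\gamma(k)$.

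\end{document}
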